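# Private Selection Using Few Rounds of Noise Addition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private selection among $n$ candidates when the data can be accessed only by adding Gaussian or Laplace noise to low-sensitivity queries, submitted in $R$ rounds. Existing algorithms with polylogarithmic error use about $\log n$ rounds. We determine the minimax expected error for every $R$, up to absolute constants. With Gaussian noise and budget $\rho$ it is $(\log n)^{1+1/(2^{R+1}-2)}/\sqrt\rho$. In particular, the best single use of the Gaussian mechanism, in any dimension and with arbitrary pre- and post-processing, has error of order $(\log n)^{3/2}/\sqrt\rho$, and matching the exponential mechanism takes $\log_2\log_2\log_2 n\pm O(1)$ rounds. With Laplace noise and budget $\varepsilon$ the error is $R((\log n)^{1/R}-1)\log n/\varepsilon$. We also find the sharp dependence on the failure probability when rounds are unrestricted. In contrast to the exponential mechanism, this dependence multiplies $\log n$. The lower bounds are for the worst-case neighbor relation, and they extend to counting losses on ordinary datasets when the budget is small.

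## 1 Introduction

Adding noise to a query of low sensitivity is the basic way to obtain differential privacy (Dwork et al., 2006a,b). A second basic tool, the exponential mechanism of McSherry and Talwar (2007), solves the *selection* problem: given $n$ loss functions of sensitivity one, it finds a candidate whose loss exceeds the minimum by $O(\log n)$ at a constant privacy level. Steinke (2025) asked whether noise addition alone can do the same, and showed that a binary search with Gaussian noise has error $O(\log^{3/2}n)$. Leeman and Manurangsi (2026) improved this to $O(\log n\,(\log\log n)^{11})$.

Both algorithms are highly sequential, with about $\log n$ queries that each wait for the previous answer. The obvious non-adaptive method, which perturbs every loss, has error polynomial in $n$. This paper asks how much of the difference is due to adaptivity. The case of one round is of special interest, since it covers every procedure that computes a statistic, adds noise once, and post-processes the result. We know of no earlier bound that rules out optimal selection by such a procedure, and of no earlier procedure of this kind with polylogarithmic error.

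**Summary of our contributions.** We prove matching lower and upper bounds for every number of rounds and for both kinds of noise. Write $K=\log_2n$. Table 1 lists earlier guarantees and Table 2 lists ours.

*Table 1: Known upper bounds on the expected error.*

| Noise | Rounds | Error | Method |
|---|---|---|---|
| Gaussian | $1$ | $\sqrt{nK/\rho}$ | perturb every loss |
| Gaussian | $O(K)$ | $K^{3/2}/\sqrt\rho$ | Steinke (2025) |
| Gaussian | $O(K)$ | $K(\log K)^{11}/\sqrt\rho$ | Leeman and Manurangsi (2026) |
| Laplace | $O(K)$ | $K^2/\varepsilon$ | Steinke (2025) |

*Table 2: Minimax error, up to absolute constants, in units of $1/\sqrt\rho$ (Gaussian) and $1/\varepsilon$ (Laplace). The last row is the error at failure probability $\beta$. The other rows are expected errors.*

| Rounds | Gaussian | Laplace | Theorems |
|---|---|---|---|
| $1$ | $K^{3/2}$ | $K^2$ | 1–4 |
| $2$ | $K^{7/6}$ | $K^{3/2}$ | 1–4 |
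| $R$ | $K^{1+1/(2^{R+1}-2)}$ | $KR(K^{1/R}-1)$ | 1–4 |
| unrestricted | $K\sqrt{\log(1/\beta)}$ | $K(\log K+\log(1/\beta))$ | 3, 5, 6 |

The accuracy of Steinke's search is therefore available with no adaptivity at all, and it is the best that one round can give. Further rounds help very quickly under Gaussian noise, where $\log_2\log_2K\pm O(1)$ rounds are necessary and sufficient for error $O(K/\sqrt\rho)$. Under Laplace noise the error levels off at order $K\log K/\varepsilon$ after $\Theta(\log K)$ rounds. These limiting cases also cover two questions of Leeman and Manurangsi (2026, Section 1.2), on removing their $\log\log n$ factors and on the Laplace model.

No number of rounds recovers the tail behavior of the exponential mechanism, whose error at failure probability $\beta$ is $O((K+\log(1/\beta))/\sqrt\rho)$. At $\beta=1/n$, Steinke's rate $K^{3/2}/\sqrt\rho$ is optimal.

Our algorithms use scalar queries and work for every neighbor relation and budget. The lower bounds allow vector queries. Section 2 states the instances and budgets to which they apply.

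**Related Work.** The closest work is that of Leeman and Manurangsi (2026). They observed that selection is easier when the best candidate is separated from the rest by a gap, created gaps by subsampling, and scored a subset by both its gap and its best loss. Our queries use a score of the same form. We create gaps with exponential shifts, as in the graph decompositions of Miller et al. (2013). Asi et al. (2026) study selection through the interfaces of federated systems, whereas we allow arbitrary queries of low sensitivity.

We also use techniques from adaptive sensing. Indyk et al. (2011) locate a large coordinate by learning longer and longer hash values as the signal-to-noise ratio improves. Compressive binary search uses the same improvement to spend less on later stages (Davenport and Arias-Castro, 2012; Malloy and Nowak, 2012). Price and Woodruff (2013) prove lower bounds on rounds by bounding the information gained in a round in terms of the information already held; see also Kamath and Price (2019). Our lower bounds follow that plan, but must handle nonlinear queries. For this we use Poincaré and concentration inequalities on expanders (Alon and Milman, 1985; Linial et al., 1995). Theorem 5 compares an adaptive procedure with an experiment whose answers carry no signal, as in the detection bounds of Arias-Castro (2012) and Balakrishnan et al. (2012).

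Section 2 defines the model. Sections 3 and 4 treat Gaussian and Laplace noise, and Section 5 treats small failure probabilities. Appendix A contains the proofs and Appendix B the standard facts they use.

**Notation.** We write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$, $K=\log_2n$ and $k=\lceil K\rceil$, and assume $n\ge4$. Logarithms without a subscript are natural. The maximum of an empty set is $-\infty$. The symbols $c$, $C$ and $n_0$ denote positive absolute constants, which may differ between statements.

## 2 Preliminaries

An *instance* is a set $\mathcal X$ of datasets with a symmetric neighbor relation $\sim$, together with losses $\ell_1,\dots,\ell_n:\mathcal X\to\mathbb R$ of sensitivity one. Here $q$ has sensitivity one if $|q(x)-q(x')|\le1$ whenever $x\sim x'$. The error of candidate $i$ on dataset $x$ is
$$\mathrm{err}(i,x)=\ell_i(x)-\min_j\ell_j(x).$$

**Queries.** For $p\in\{1,2\}$, let $\nu_{p,\lambda}$ be the distribution with density proportional to $\exp(-\lambda|z|^p)$. A *scalar query* of cost $\lambda$ is a function $q$ of sensitivity one. It is answered by $q(x)+Z$, with fresh noise $Z\sim\nu_{p,\lambda}$.

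An *$R$-round algorithm with budget $B$* submits at most $R$ finite batches of queries and then outputs a candidate. Each batch may depend on the algorithm's random seed and on the answers to earlier batches. On every run the costs must sum to at most $B$.

For $p=2$ the noise is $\mathcal N(0,1/(2\lambda))$ and we write $B=\rho$. This is the model of Steinke (2025), in the form given by Leeman and Manurangsi (2026), and the transcript is $\rho$-zCDP (Bun and Steinke, 2016; Whitehouse et al., 2023). For $p=1$ the noise is Laplace, we write $B=\varepsilon$, and the transcript is $\varepsilon$-differentially private (Rogers et al., 2016).

A *vector query* of cost $\lambda$ is a map $F:\mathcal X\to\mathbb R^d$, for any $d$, such that $\|F(x)-F(x')\|_p\le1$ whenever $x\sim x'$. Each coordinate receives independent $\nu_{p,\lambda}$ noise. After rescaling the answers, a batch of scalar queries $(q_j,\lambda_j)$ is the single vector query
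$$F_j=(\lambda_j/\lambda)^{1/p}q_j,\qquad \lambda=\sum_j\lambda_j. \tag{2.1}$$
Batches of vector queries combine in the same way. In lower bounds we may therefore assume one vector query per round.

**Minimax error.** The *generic instance* has $\mathcal X=\mathbb R^n$ and $\ell_i(x)=x_i$, with $x\sim x'$ if $\|x-x'\|_\infty\le1$. An algorithm for it solves every instance, by composing its queries with the loss vector, so it is the hardest instance. The algorithms in Table 1 all arise in this way. The minimax error is
$$\inf\ \sup_x\ \mathbb E\,\mathrm{err}(\hat\imath,x)$$
on the generic instance, where the infimum is over $R$-round algorithms with budget $B$ and output $\hat\imath$. We show that for $n\ge n_0$ and $B\le c\Gamma_p$ it has order $K(\Gamma_p/B)^{1/p}$, where
$$\Gamma_2=K^{1/(2^R-1)},\qquad \Gamma_1=R(K^{1/R}-1). \tag{2.2}$$
For every $R$ we have $1\le\Gamma_2\le K$ and $\log K\le\Gamma_1\le K$.

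**Counting losses.** In the *counting instance*, a dataset is a finite multiset of records in $\{-1,1\}^n$, and neighbors differ by adding or removing one record. The loss $\ell_i$ counts the records whose $i$th entry is $1$. We prove the lower bounds for this instance when $B$ is polynomially small in $n$. This excludes any better guarantee of the form $f(n,R)/B^{1/p}$ for ordinary datasets. We do not prove the lower bounds for ordinary datasets at a constant budget.

## 3 Selection with Gaussian noise

### 3.1 Lower bound

**Theorem 1.** *Let $n\ge n_0$, $R\ge1$ and $\rho\le c\Gamma_2$. For every $R$-round algorithm with vector Gaussian queries and budget $\rho$, there is a dataset $x$ of the generic instance on which, with probability at least $3/4$,*
$$\mathrm{err}(\hat\imath,x)\ \ge\ c\,K^{1+1/(2^{R+1}-2)}/\sqrt\rho .$$
*The same holds for the counting instance if $\rho\le c\Gamma_2/n^2$.*

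For fixed $R$, the first condition admits any constant budget once $n$ is large.

The proof uses a prior under which every query has exponential tails at some scale $A$, while every fixed candidate has error of order $AK$. An algorithm that has gathered $D$ nats of information can find queries that deviate from their prior mean by about $AD$, but no more. A Gaussian round then yields about $\rho A^2D^2$ further nats. Reaching $D\asymp K$ in $R$ rounds requires $\rho A^2\gtrsim\Gamma_2$.

### 3.2 Upper bound

We state the algorithms for both values of $p$. Algorithm 1 perturbs the losses and searches for the best perturbed candidate. Once a $t$-bit hash of this candidate is known, its lead over the others with the same hash is of order $At$. A query of sensitivity one can have magnitude proportional to this lead, so the next round can read a much longer hash.

For each $t$, fix a code $\chi:\{0,1\}^t\to\{-1,1\}^{8t}$ whose words differ pairwise in at least $2t$ positions (Fact B.2). The symbol $\perp$ denotes failure. The functions $u_i$ and $a_i$ below serve only to define queries; the algorithm never sees their values.

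---

**Algorithm 1: Search at scale $A$**

*Input:* a scale $A>0$ and a schedule of integers $1=t_0<t_1<\dots<t_m=k$.

1. Draw independent standard exponential variables $g_1,\dots,g_n$. If $\max_ig_i>2k$, return $\perp$. Define $u_i(x)=g_i-\ell_i(x)/A$ and $u^*(x)=\max_{i\in[n]}u_i(x)$.
2. For $1\le r<m$, draw independent uniformly random maps $h_r:[n]\to\{0,1\}^{t_r}$. Let $h_m:[n]\to\{0,1\}^k$ be a fixed injection. Set $S_0=[n]$.
3. For $r=1,\dots,m$, with $\theta_r=t_{r-1}/20$ and $\Delta_r=A\theta_r/4$:
   - For $i\in S_{r-1}$, define
   $$a_i=\frac A4\Big(\min\Big\{u_i-\max_{j\in S_{r-1}\setminus\{i\}}u_j,\ \ \theta_r+u_i-u^*\Big\}\Big)_+ .$$
   - Submit the queries $q_l=\sum_{i\in S_{r-1}}\chi_l(h_r(i))\,a_i$ for $l\in[8t_r]$, each at cost $12(4/\Delta_r)^p$. Call the answers $y_l$.
   - Accept $v\in\{0,1\}^{t_r}$ if $\chi_l(v)y_l\ge\Delta_r/4$ for more than $7t_r$ indices $l$. By the distance of the code, at most one $v$ is accepted.
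   - If no $v$ is accepted, or if $h_r^{-1}(v)$ is empty, return $\perp$. Otherwise set $S_r=h_r^{-1}(v)$.

*Output:* the only element of $S_m$.

---

The total cost of Algorithm 1 is at most
$$96\,(320/A)^p\,\Sigma,\qquad\text{where }\ \Sigma=\sum_{r=1}^m\frac{t_r}{t_{r-1}^{\,p}}. \tag{3.1}$$
Algorithm 2 runs several searches side by side. It adds a crude safeguard because the losses may be unbounded.

---

**Algorithm 2: Selection**

*Input:* a budget $B$ and a schedule with $m\le R$.

1. For $j\in[k]$, run independent copies of Algorithm 1 in parallel, at the scales $A_j=320(384j^2\Sigma/B)^{1/p}$.
2. In the first round, also query each $\ell_i$ at cost $B/(2n)$. Call the answers $\tilde\ell_i$.
3. Set $\tau=(18n\log n/B)^{1/p}$ and $T=3kA_k+2\tau$. Let $Y$ be the output of the copy of smallest index that did not return $\perp$.

*Output:* $Y$, if it exists and $\tilde\ell_Y\le\min_i\tilde\ell_i+T$. Otherwise, a minimizer of $\tilde\ell_i$.

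---

**Theorem 2.** *For every $R\ge1$ there is a schedule such that, for every $\rho>0$, Algorithm 2 is an $R$-round algorithm with scalar Gaussian queries and budget $\rho$, and on every instance and dataset*
$$\mathbb E\,\mathrm{err}(\hat\imath,x)\le C\,K^{1+1/(2^{R+1}-2)}/\sqrt\rho .$$

The constants in Theorems 1 and 2 do not depend on $R$. Since $\Gamma_2$ is bounded exactly when $2^R\gtrsim\log K$, the rate of the exponential mechanism is attained if and only if $R\ge\log_2\log_2K-O(1)$. The two theorems also show that vector queries improve on scalar ones by at most a constant factor.

## 4 Selection with Laplace noise

### 4.1 Lower bound

**Theorem 3.** *Let $n\ge n_0$, $R\ge1$ and $\varepsilon\le c\Gamma_1$. For every $R$-round algorithm with vector Laplace queries and budget $\varepsilon$, there is a dataset $x$ of the generic instance on which, with probability at least $3/4$,*
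$$\mathrm{err}(\hat\imath,x)\ \ge\ c\,KR(K^{1/R}-1)/\varepsilon .$$
*For scalar queries, the same holds for the counting instance if $\varepsilon\le c\Gamma_1/n$.*

A Laplace round of cost $\lambda$ yields only about $\lambda AD$ new nats. Information is thus multiplied in each round, where Gaussian noise allowed it to be squared.

### 4.2 Upper bound

**Theorem 4.** *For every $R\ge1$ there is a schedule such that, for every $\varepsilon>0$, Algorithm 2 is an $R$-round algorithm with scalar Laplace queries and budget $\varepsilon$, and on every instance and dataset*
$$\mathbb E\,\mathrm{err}(\hat\imath,x)\le C\,KR(K^{1/R}-1)/\varepsilon .$$

The hash lengths now grow geometrically, rather than doubly exponentially.

## 5 Selection with high confidence

In this section $0<\beta\le1/64$ and $L=\log(1/\beta)$.

### 5.1 Lower bound

**Theorem 5.** *Let $p\in\{1,2\}$, $n\ge n_0$ and $B\le cL$. For every $R$ and every $R$-round algorithm with vector queries and budget $B$, there is a dataset $x$ of the generic instance on which, with probability greater than $\beta$,*
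$$\mathrm{err}(\hat\imath,x)\ge cK(L/B)^{1/p}.$$
*The same holds for the counting instance if $B\le cL/n^p$, where for $p=1$ the queries are required to be scalar.*

For Laplace noise, Theorems 3 and 5 together give a lower bound of order $K(\log K+L)/\varepsilon$.

### 5.2 Upper bound

**Theorem 6.** *There are algorithms with scalar queries whose error, on every instance and dataset and with probability at least $1-\beta$, is at most*
$$CK\sqrt{L/\rho}\quad\text{(Gaussian)},\qquad\quad CK(\log K+L)/\varepsilon\quad\text{(Laplace)}.$$
*If $\beta\ge n^{-4}$, the Gaussian algorithm uses at most $\log_2\log_2K+2$ rounds.*

This settles the dependence on $\beta$ when rounds are unrestricted. The sharp rate when both $R$ and $\beta$ are small remains open.

## Appendix A: Proofs of Main Results

### A.1 Proof of Theorems 1 and 3

For a prior $\pi$ on datasets, write $\bar F=\mathbb E_\pi F$. Call $\pi$ *hard at scale $A$* for a class of queries if every query $F$ in the class and every $i\in[n]$ satisfy
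$$\mathbb E_\pi\exp\Big(\frac{\|F(x)-\bar F\|_p}{C_0A}\Big)\le2, \tag{A.1}$$
$$\pi\big(\mathrm{err}(i,x)\le AK/8\big)\le3n^{-1/2}. \tag{A.2}$$

**Lemma 7.** *There is an absolute constant $C_0$ such that the following hold for $n\ge n_0$.*

*(a) For every $A\ge1$, the generic instance has a prior that is hard at scale $A$ for vector queries, for both values of $p$.*

*(b) For every $A\ge n$, the counting instance has a prior that is hard at scale $A$ for vector queries when $p=2$, and for queries of the form (2.1) when $p=1$.*

*Proof.* Let $N$ be the power of $4$ in $(n/4,n]$. We construct the first $N$ losses and make the others copies of the first.

**(a)** Take the graph on $[N]$ from Fact B.3, with graph distance $\mathrm{dist}$. Assign to a vertex $v$ the dataset $x(v)$ with coordinates $A\cdot\mathrm{dist}(v,i)$. Let $\pi$ be the law of $x(U)$ for a uniform vertex $U$.

We have $\mathrm{err}(i,x(v))=A\cdot\mathrm{dist}(v,i)$. At most $9^{K/8}\le n^{0.4}$ vertices lie within distance $K/8$ of $i$. This gives (A.2) for large $n$.

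Now regard a query $F$ as a function of $v$. The datasets of adjacent vertices are joined by at most $\lceil A\rceil$ neighbor steps, so $F$ changes by at most $A'=2A$ in $\ell_p$ norm along an edge. If $p=2$, apply (B.1) to each coordinate of $F$ and sum. If $p=1$, apply it to each indicator $\mathbf 1\{F_j>s\}$, integrate over $s$, and sum over $j$. In both cases, for an independent copy $U'$ of $U$,
$$\mathbb E\|F(U)-F(U')\|_p^p\le9(A')^p.$$
By Jensen's inequality, $f=\|F-\bar F\|_p$ has mean at most $9A'$. It also changes by at most $A'$ along an edge.

For $j\ge0$, let $T_j=\{v:f(v)>(18+j)A'\}$. Markov's inequality gives $\mathbb P(U\in T_0)\le1/2$. Let $U''$ be a random neighbor of $U$. Applying (B.1) to the indicator of $T_{j+1}$ gives
$$\mathbb P(U\in T_{j+1},\,U''\notin T_{j+1})\ge\mathbb P(U\in T_{j+1})/18.$$
On the event on the left, the uniform vertex $U''$ lies in $T_j\setminus T_{j+1}$. Hence $\mathbb P(U\in T_{j+1})\le\frac{18}{19}\mathbb P(U\in T_j)$. This geometric tail implies (A.1) for a large enough absolute $C_0$.

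**(b)** Let $H$ be an $N\times N$ Hadamard matrix, so that $HH^\top=NI$. For $s\in\mathbb Z^N$, let $x(s)$ contain, for each $j$, exactly $|s_j|$ copies of the $j$th column of $H$ multiplied by the sign of $s_j$. Then $x(s)\sim x(s+e_j)$ and
$$\ell_i(x(s))=\tfrac12\big(\|s\|_1+(Hs)_i\big).$$
Let $z$ have $N$ independent standard exponential coordinates. Let $\pi$ be the law of $x(s)$ for $s=\lfloor-AH^\top z/N\rfloor$, rounded coordinatewise.

Since $\|Hs+Az\|_\infty\le N\le A$,
$$\mathrm{err}(i,x(s))\ge\tfrac A2\big(\max_jz_j-z_i-2\big).$$
Outside an event of probability $N^{-1/2}+\exp(-N^{0.1})$, we have $z_i\le0.5\log N$ and $\max_jz_j\ge0.9\log N$. The error is then at least $A(0.2\log N-1)$, which exceeds $AK/8$ for large $n$. This proves (A.2).

Let $p=2$. Extend $s\mapsto F(x(s))$ to a map $G$ on $\mathbb R^N$ by multilinear interpolation on each unit cube. Each partial derivative of $G$ is a convex combination of differences between neighbors, so it has Euclidean norm at most one.

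Put $\Psi(z)=G(-AH^\top z/N)$. Since $H/\sqrt N$ is orthogonal, the Jacobian of $\Psi$ has Frobenius norm at most $A$ almost everywhere. In particular, $\Psi$ is $A$-Lipschitz. Summing the first inequality of Fact B.4 over the coordinates of $\Psi$ gives $\mathbb E\|\Psi-\mathbb E\Psi\|_2^2\le4A^2$.

Thus $f=\|\Psi-\mathbb E\Psi\|_2/A$ is $1$-Lipschitz with mean at most $2$, and the second inequality of Fact B.4 gives $\mathbb Ee^{f/2}\le3e$. Rounding changes $G$ by at most $N\le A$, so $\|F-\bar F\|_2\le A(f+2)$. Therefore
$$\mathbb E\exp\big(\|F-\bar F\|_2/(2A)\big)\le3e^2,$$
and Jensen's inequality gives (A.1) for any $C_0\ge10$.

If $p=1$ and $F$ has the form (2.1), then $\|F-\bar F\|_1$ is a convex combination of the variables $|q_j-\bar q_j|$. Each satisfies (A.1) by the one-dimensional case just proved. Convexity of the exponential finishes the proof. ∎

**A reference experiment.** Fix a prior $\pi$ that is hard at scale $A$, and put $\alpha=C_0A$. We also fix the seed of the algorithm. The bounds below hold for every seed, and so they hold on average. The query $F_r$ and cost $\lambda_r$ of round $r$ are now functions of the earlier answers $y_1,\dots,y_{r-1}$. An unused round has $\lambda_r=0$ and no answer.

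Let $\mathbb P$ be the joint law of $x\sim\pi$ and the answers $y_r=F_r(x)+Z_r$. Let $\mathbb Q$ be the joint law when the answers are instead $y_r=\bar F_r+Z_r$. Under $\mathbb Q$ the answers are independent of $x$. By (A.2), the event $\mathcal G=\{\mathrm{err}(\hat\imath,x)\le AK/8\}$ satisfies
$$\mathbb Q(\mathcal G)\le3n^{-1/2}. \tag{A.3}$$

The two laws are mutually absolutely continuous. On $\mathcal F_r=\sigma(x,y_1,\dots,y_r)$, the logarithm of $d\mathbb P/d\mathbb Q$ is
$$\Lambda_r=\sum_{j\le r}\lambda_j\big(\|y_j-\bar F_j\|_p^p-\|y_j-F_j(x)\|_p^p\big).$$
Define
$$\delta_r=F_r(x)-\bar F_r,\qquad V_r=\sum_{j\le r}\lambda_j\|\delta_j\|_p^p,\qquad D_r=2V_r+3.$$

**Lemma 8.** *With $\mathbb P$-probability at least $0.9$, we have $\Lambda_R\le D_R$ and there are $w_1,\dots,w_R\ge0$ such that*
$$D_r\le D_{r-1}+w_rD_{r-1}^{\,p}\quad(r\in[R]),\qquad\quad\sum_rw_r\le w:=164\,\alpha^pB.$$

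*Proof.* We first show that, with probability at least $0.95$,
$$\Lambda_r\le D_r\quad\text{for all }r. \tag{A.4}$$
For $p=1$, the triangle inequality gives $\Lambda_r\le V_r$. For $p=2$, under $\mathbb P$ we have $\Lambda_r=V_r+M_r$, where $M_r=\sum_{j\le r}2\lambda_j\langle\delta_j,Z_j\rangle$. Given $\mathcal F_{j-1}$, the $j$th term is a centered Gaussian of variance $2\lambda_j\|\delta_j\|_2^2$. So $\exp(M_r-V_r)$ is a nonnegative martingale of mean one. By the maximal inequality, it ever exceeds $e^3$ with probability at most $e^{-3}<0.05$. This proves (A.4).

Next let $\xi_r=(\|\delta_r\|_p/\alpha-\Lambda_{r-1})_+$. The quantities $\lambda_r$ and $\delta_r$ are $\mathcal F_{r-1}$-measurable, and $(t_+)^p\le e^t$ for all real $t$. Hence
$$\mathbb E_{\mathbb P}[\lambda_r\xi_r^p]\le\mathbb E_{\mathbb P}\big[\lambda_re^{\|\delta_r\|_p/\alpha}e^{-\Lambda_{r-1}}\big]=\mathbb E_{\mathbb Q}\big[\lambda_re^{\|\delta_r\|_p/\alpha}\big]\le2\,\mathbb E_{\mathbb Q}\lambda_r .$$
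The last step applies (A.1) conditionally on the earlier answers, which are independent of $x$ under $\mathbb Q$. Summing over $r$ and using Markov's inequality, we get $\sum_r\lambda_r\xi_r^p\le40B$ with probability at least $0.95$.

When both events hold,
$$\|\delta_r\|_p\le\alpha(D_{r-1}+\xi_r)\le\alpha D_{r-1}(1+\xi_r).$$
The recursion follows with $w_r=2\alpha^p\lambda_r(1+\xi_r)^p$. Since $(1+\xi)^p\le2+2\xi^p$, the $w_r$ sum to at most $4\alpha^p(B+40B)=w$. ∎

**Completing the proof.** Choose $A$ so that $w=\Gamma_p/252$. Then $A$ is a constant multiple of $(\Gamma_p/B)^{1/p}$. The budget conditions of the theorems give $A\ge1$ for the generic instance and $A\ge n$ for the counting instance, so Lemma 7 applies. We claim that $D_R\le K/4$ on the event of Lemma 8, for $n\ge n_0$. Recall that $D_0=3$ and that $D_r$ is nondecreasing.

*Case $p=2$ and $w\le1/6$.* The recursion gives $1/D_{r-1}-1/D_r\le w_r$. Summing, $D_R\le6$.

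*Case $p=2$ and $w>1/6$.* The recursion gives $(1+w)D_r\le((1+w)D_{r-1})^2$. Since $3+3w\le21w=\Gamma_2/12$,
$$D_R\le3(3+3w)^{2^R-1}\le3K/12^{2^R-1}\le K/4.$$

*Case $p=1$.* By the arithmetic–geometric mean inequality, and then the convexity of $t\mapsto t^R$,
$$D_R\le3\Big(1+\frac wR\Big)^R=3\Big(\frac{251}{252}+\frac{K^{1/R}}{252}\Big)^R\le3+\frac K{84}.$$

The claim follows. Together with (A.3), it gives
$$\mathbb P(\mathcal G)\le\mathbb P(\Lambda_R>K/4)+e^{K/4}\,\mathbb Q(\mathcal G)\le0.1+3n^{0.37-0.5}\le1/4$$
for $n\ge n_0$. So on some dataset the error exceeds $AK/8\ge cK(\Gamma_p/B)^{1/p}$ with probability at least $3/4$. ∎

### A.2 Proof of Theorems 2 and 4

**The queries are valid.** Each $u_i$ changes by at most $1/A$ between neighbors, so each $a_i$ changes by at most $1/2$. On any dataset at most one $a_i$ is positive, because $a_i>0$ forces $i$ to be the unique maximizer of $u$ on $S_{r-1}$. Between two neighbors, at most two terms of $q_l$ therefore change, and $q_l$ has sensitivity one.

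Fix a dataset $x$, and let $W(\theta)=\{j\in[n]:u_j\ge u^*-\theta\}$.

**Lemma 9.** *For $\theta\ge0$, we have $\mathbb E|W(\theta)|\le e^\theta$.*

*Proof.* Let $u^*_{-j}=\max_{i\ne j}u_i$, which is independent of $g_j$. For all real $s$, $\mathbb P(g_j\ge s-\theta)\le e^\theta\,\mathbb P(g_j\ge s)$. Thus
$$\mathbb P(j\in W(\theta))=\mathbb P(u_j\ge u^*_{-j}-\theta)\le e^\theta\,\mathbb P(u_j\ge u^*_{-j}).$$
The last probabilities sum to one over $j$, since ties have probability zero. ∎

Call round $r$ *quiet* if fewer than $t_r$ of its $8t_r$ noise variables have magnitude at least $\Delta_r/4$. The costs are fixed in advance, so we may regard all the noise as drawn at the start. By Fact B.1, each variable is that large with probability at most $e^{-12}<2^{-16}$. Hence
$$\mathbb P(\text{round }r\text{ is not quiet})\le2^{8t_r}2^{-16t_r}=2^{-8t_r}. \tag{A.5}$$

**Lemma 10.** *Suppose round $r$ is quiet.*

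*(i) If $v$ is accepted, then $v=h_r(i)$ for some $i\in S_{r-1}$ with $a_i>0$. This candidate satisfies $u_i>u^*-\theta_r$.*

*(ii) If $a_i\ge\Delta_r/2$ for some $i\in S_{r-1}$, then $h_r(i)$ is accepted.*

*Proof.* If all $a_i$ vanish, every word passes the test at fewer than $t_r$ positions, so none is accepted.

Otherwise exactly one $a_i$ is positive, and $y_l=\chi_l(h_r(i))a_i+Z_l$. For $v\ne h_r(i)$, the two codewords disagree in at least $2t_r$ positions. More than $t_r$ of these have $|Z_l|<\Delta_r/4$, and $v$ fails the test there. So $v$ is not accepted. The bound on $u_i$ follows from $a_i>0$. This proves (i).

If $a_i\ge\Delta_r/2$, then $h_r(i)$ passes wherever $|Z_l|<\Delta_r/4$, and there are more than $7t_r$ such positions. This proves (ii). ∎

**Lemma 11.** *Algorithm 1 returns $\perp$ with probability at most $1/4$. It returns a candidate of error greater than $3kA$ with probability at most $n^{-8}$.*

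*Proof.* Let $I$ be the maximizer of $u$ on $[n]$. We exclude four events.

1. Some $g_i$ exceeds $2k$. This has probability at most $(2/e^2)^k\le0.074$.
2. Some $j\ne I$ lies in $W(\theta_1)$. By Lemma 9, this has probability at most $e^{1/20}-1\le0.052$.
3. For some $2\le r\le m$, some $j\ne I$ in $W(\theta_r)$ has $h_{r-1}(j)=h_{r-1}(I)$. The hash is independent of $u$ and the $t_r$ are distinct. By Lemma 9, this has probability at most $\sum_{t\ge1}2^{-t}(e^{t/20}-1)\le0.109$.
4. Some round is not quiet. By (A.5), this has probability at most $0.001$.

These bounds sum to less than $1/4$. Suppose none of the events occurs. We show by induction that round $r$ accepts $h_r(I)$. At the start of round $r$, the set $S_{r-1}$ contains $I$ and no other element of $W(\theta_r)$. Hence $a_I=\Delta_r$, and Lemma 10(ii) applies. The algorithm therefore returns $I$.

For the second claim, the last round is quiet with probability at least $1-2^{-8k}\ge1-n^{-8}$. In that case Lemma 10(i) and the injectivity of $h_m$ show that any returned candidate $i$ has $u_i>u^*-k/20$. Since $0\le g_j\le2k$ for all $j$ whenever a candidate is returned, $\mathrm{err}(i,x)\le A(2k+k/20)\le3kA$. ∎

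**The schedule.** We need $m\le R$ and $\Sigma\le C\Gamma_p$. In each case we give increasing integers $s_r$ with $s_0=1$ and $s_R\ge k$. We let $m$ be the first index with $s_m\ge k$, and set $t_r=\min(s_r,k)$.

For $p=2$, let $b=\lceil\Gamma_2\rceil$ and $s_r=2^rb^{2^r-1}$. Then $s_R\ge2K\ge k$ and $s_r/s_{r-1}^2=2^{2-r}b$. So $\Sigma\le4b\le8\Gamma_2$.

For $p=1$, let $b=\lceil k^{1/R}\rceil\ge2$ and $s_r=b^r$, so that $\Sigma\le mb$. If $k^{1/R}\le4$, then
$$\Sigma\le4\lceil\log_2k\rceil\le C\log K\le C\Gamma_1.$$
Otherwise $K^{1/R}\ge k^{1/R}/2>2$. Then $b\le4K^{1/R}\le8(K^{1/R}-1)$, and so $\Sigma\le8\Gamma_1$.

**The expected error.** By (3.1), copy $j$ in Algorithm 2 costs at most $B/(4j^2)$. Step 2 costs $B/2$. The total is at most $B$, and there are at most $m\le R$ rounds.

Let $\zeta=\max_i|\tilde\ell_i-\ell_i(x)|$. Fact B.1 gives $\mathbb P(\zeta>s\tau)\le n^{1-9s}$ for $s\ge1$. Consequently $\mathbb P(\zeta>\tau)\le n^{-8}$ and $\mathbb E(\zeta-\tau)_+\le\tau n^{-8}$.

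Let $\mathcal B$ be the event that all copies return $\perp$, or some copy $j$ returns a candidate of error greater than $3kA_j$, or $\zeta>\tau$. By Lemma 11,
$$\mathbb P(\mathcal B)\le4^{-k}+(k+1)n^{-8}\le2n^{-2}.$$
The output always has error at most $T+2\zeta$, and $T\le C(k^4+n\log n)B^{-1/p}$. So the contribution of $\mathcal B$ to the expected error is at most
$$2n^{-2}(T+2\tau)+2\tau n^{-8}\le CB^{-1/p}.$$

Outside $\mathcal B$, let $J$ be the index of the copy that produces $Y$. Then $\mathrm{err}(Y,x)\le3kA_J$, and $Y$ passes the final test. The copies are independent, so $\mathbb P(J=j)\le4^{1-j}$. The remaining contribution is at most
$$3kA_1\sum_{j\ge1}j^{2/p}4^{1-j}\le CK(\Gamma_p/B)^{1/p}.$$
Adding the two contributions proves both theorems. ∎

### A.3 Proof of Theorem 5

Use the two experiments of Section A.1, with $A$ chosen so that $\alpha^pB=L/8$. The budget conditions again allow us to apply Lemma 7.

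We have $-\mathbb E_{\mathbb Q}\Lambda_R\le\mathbb E_{\mathbb Q}V_R$. For $p=1$ this is the triangle inequality. For $p=2$ it holds with equality, since the noise is centered. By (A.1) and the bound $t^p\le e^t$ for $t\ge0$,
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\mathbb E_{\mathbb Q}V_R\le2\alpha^pB=L/4.$$
By (A.3), $\mathbb Q(\mathcal G^c)\ge1/2$. The data processing inequality, applied to the indicator of $\mathcal G$, gives
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\ge\frac12\log\frac1{\mathbb P(\mathcal G^c)}-\log2.$$
Therefore $\mathbb P(\mathcal G^c)\ge\sqrt\beta/4\ge2\beta$ for every seed. On $\mathcal G^c$, the error exceeds $AK/8\ge cK(L/B)^{1/p}$. ∎

### A.4 Proof of Theorem 6

**Case $\beta<n^{-4}$.** We use Steinke's binary search. Each of its at most $k$ steps splits the remaining candidates evenly and queries half the difference between the two minimum losses, at cost $B/k$. It keeps the half that appears better. A step with noise $Z_s$ raises the minimum remaining loss by at most $2|Z_s|$.

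By Fact B.1 and Markov's inequality, $(B/k)\sum_s|Z_s|^p\le2(k+L)$ with probability at least $1-\beta$. Hölder's inequality then bounds the error by $2k(2(k+L)/B)^{1/p}$. This suffices, since $k\le L$ in this case.

**Case $\beta\ge n^{-4}$, Gaussian noise.** Take $R=\lceil\log_2\log_2K\rceil+1$, so that $\Gamma_2\le2$, and use the schedule of Section A.2. Run $\lceil L\rceil$ independent copies of Algorithm 1 in parallel, with equal budgets. By (3.1) we may take $A\le C\sqrt{L/\rho}$.

Output any candidate returned by a copy, or an arbitrary one if all fail. By Lemma 11, the error exceeds $3kA$ with probability at most $4^{-L}+\lceil L\rceil n^{-8}\le\beta$.

**Case $\beta\ge n^{-4}$, Laplace noise.** Use the schedule $t_r=\min(2^r,k)$. Then $m=\lceil\log_2k\rceil$, and each round costs at most $C/A$. We restart Algorithm 1 with fresh randomness whenever it returns $\perp$. The point is that failed attempts are short.

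Fix $2\le r\le m$ and put $t=t_{r-1}=2^{r-1}$. Suppose an attempt reaches round $r$, rounds $r-1$ and $r$ are quiet, and $h_{r-1}$ is injective on $W(\theta_r)$. By Lemma 10(i), some $i\in S_{r-1}$ has
$$u_i>u^*-\theta_{r-1}=u^*-\theta_r/2.$$
By injectivity, every other $j\in S_{r-1}$ has $u_j<u^*-\theta_r$. Hence $a_i\ge\Delta_r/2$, and by Lemma 10(ii) the attempt does not fail in round $r$.

By Lemma 9, injectivity fails with probability at most
$$\mathbb E\min\big(1,|W(\theta_r)|^22^{-t}\big)\le2^{-t/2}\,\mathbb E|W(\theta_r)|\le e^{-t/4}.$$
Together with (A.5), this shows that an attempt fails in round $r$ with probability at most $3\exp(-2^{r-3})$.

Let $X$ be the number of rounds of an attempt, counting a failure in step 1 as one round. For a small enough absolute constant $\eta>0$,
$$\mathbb E\big[e^{\eta X}\mathbf 1\{\perp\}\big]\le\frac14+(e^\eta-1)+3\sum_{r\ge2}(e^{\eta r}-1)e^{-2^{r-3}}\le\frac12 .$$
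The attempts are independent. So the total length $X_{\mathrm{fail}}$ of the failed attempts before the first returned candidate satisfies $\mathbb Ee^{\eta X_{\mathrm{fail}}}\le\sum_{j\ge0}2^{-j}=2$. It exceeds $r_0=\eta^{-1}\log(4/\beta)$ with probability at most $\beta/2$.

We start a new attempt only while the failed attempts have total length at most $r_0$. Otherwise we output an arbitrary candidate. Every run then has at most $r_0+m$ rounds, so the budget is respected with $A\le C(\log K+L)/\varepsilon$.

The expected number of attempts is at most $4/3$. By Lemma 11, some attempt returns a candidate of error greater than $3kA$ with probability at most $\frac43n^{-8}\le\beta/2$. Hence the error is at most $3kA$ with probability at least $1-\beta$. ∎

## Appendix B: Collection of standard results

**Fact B.1.** If $Z\sim\nu_{p,\lambda}$ with $p\in\{1,2\}$, then $\mathbb P(|Z|\ge t)\le\exp(-\lambda t^p)$ for all $t\ge0$, and $\mathbb E\exp(\lambda|Z|^p/2)=2^{1/p}$.

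**Fact B.2** (Gilbert–Varshamov). For every integer $t\ge1$, there are $2^t$ words in $\{-1,1\}^{8t}$ with pairwise Hamming distances at least $2t$. Indeed, by Hoeffding's inequality a ball of radius $2t$ contains at most an $e^{-t}$ fraction of all words, so greedy selection suffices.

**Fact B.3** (Margulis and Gabber–Galil; see Hoory et al., 2006, Section 8). For every perfect square $N\ge4$, there is an $8$-regular multigraph on $N$ vertices whose adjacency matrix has second largest eigenvalue at most $5\sqrt2$. Let $U$ and $U'$ be independent uniform vertices, and let $U''$ be a random neighbor of $U$. Since $1-5\sqrt2/8>1/9$, every real function $f$ on the vertices satisfies
$$\mathbb E\big(f(U)-f(U')\big)^2\le9\,\mathbb E\big(f(U)-f(U'')\big)^2. \tag{B.1}$$

**Fact B.4** (Bobkov and Ledoux, 1997). Let $z\in\mathbb R^N$ have independent standard exponential coordinates. Every Lipschitz function $f:\mathbb R^N\to\mathbb R$ satisfies
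$$\mathrm{Var}\,f(z)\le4\,\mathbb E\|\nabla f(z)\|_2^2.$$
If $f$ is $1$-Lipschitz for the Euclidean norm, then
$$\mathbb E\exp\big((f(z)-\mathbb Ef(z))/2\big)\le3.$$
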